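\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\cum}{cum}

\title{The Computational Threshold for Exact Recovery\\ in Heterogeneous Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Jalali, Han, Dumitriu and Fazel proposed that recovery of unequal communities in the stochastic block model is governed by the relative densities $\rho_k=n_k(p_k-q)$. Their results leave a wide gap between what is recoverable and what is efficiently recoverable. We locate the boundary of efficient recovery with its sharp constant, in the sense of low-degree polynomials. We allow polynomially many communities, of arbitrary sizes between $n^{1/2+\delta}$ and $n^{1-\delta}\sqrt q$, whose relative densities take finitely many values on the critical scale $\sqrt{nq(1-q)}$. The boundary is $\Lambda^\star=1$, where $\Lambda^\star$ is computed by a matrix recursion from the law of the relative density of a random vertex. If $\Lambda^\star>1$, a polynomial-time algorithm recovers every community exactly. If $\Lambda^\star<1$, there are communities on which no polynomial of degree $n^c$ improves asymptotically on the trivial estimator, even when all other communities are revealed. The Kesten--Stigum bound for equal communities and the $1/e$ threshold for one hidden community are the two extremes of this criterion. The criterion is not monotone: weakening some communities can make a hard model easy.
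\end{abstract}

\section{Introduction}

The communities of a large network are usually numerous and unequal in size and density. Sharp computational thresholds for finding small communities are known in two special cases. For identical communities the threshold is the Kesten--Stigum (KS) bound. For a single community hidden in a random graph it is smaller by a factor of $e$. Neither result says what happens to a mixture of many different communities, or which of its parameters matter.

Jalali, Han, Dumitriu and Fazel \cite{JHDF} argued that the relevant parameters are the relative densities, and proved sufficient conditions for recovery in terms of them. In this paper we show that their proposal is exact for the computational threshold over a wide range of sizes, and we compute that threshold. Section~\ref{sec:examples} gives examples and Section~\ref{sec:main} states the results.

\subsection{The Heterogeneous Stochastic Block Model and Exact Recovery}

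Each of $n$ vertices independently receives a label $\sigma_i\in\{0,1,\dots,r\}$, equal to $k$ with probability $\pi_k=n_k/n$. Let $V_k$ be the set of vertices with label $k$. The sets $V_1,\dots,V_r$ are the communities. The set $V_0$, which may be absent, consists of \emph{isolated nodes} that belong to no community. Given the labels, edges are independent, with probability $p_k>q$ inside $V_k$ for $k\ge1$ and probability $q$ elsewhere. We put $p_0=q$ and write $A$ for the adjacency matrix. \emph{Exact recovery} means finding the unordered collection $\{V_1,\dots,V_r\}$. The \emph{relative density} of $V_k$ is $\rho_k=n_k(p_k-q)$.

Fix $\delta>0$, a finite set $\Tc$ of \emph{types}, weights $w_a>0$ with sum one, and distinct numbers $\theta_a\ge0$, for $a\in\Tc$. We call $(w_a,\theta_a)_{a\in\Tc}$ the \emph{profile}, and call a type \emph{positive} if $\theta_a>0$. All other parameters may vary with $n$, subject to two assumptions that are in force throughout.
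\begin{enumerate}[(H1)]
\item Each label $k$ in use has a type $a(k)$, with $\rho_k=\theta_{a(k)}\sqrt{nq(1-q)}$ and $\sum_{k:\,a(k)=a}\pi_k=w_a$.
\item $q\le1-\delta$, and $n^{1/2+\delta}\le n_k\le n^{1-\delta}\sqrt q$ for $k=1,\dots,r$.
\end{enumerate}
Thus the profile is the law of the normalized relative density of a random vertex. Communities of one type may have polynomially different sizes, $p_k/q$ may be unbounded, and the degree $nq$ may be an arbitrarily small power of $n$.

\subsection{Related Work}

\begin{enumerate}[\bf 1.]
\item \textbf{Unequal communities.} Abbe and Sandon \cite{AS} found the exact recovery threshold for a fixed number of communities of linear size, where there is no computational gap. For many communities, spectral and convex methods \cite{McS,CX,JHDF} require $\rho_{\min}^2\ge Cnq(1-q)$, among other conditions. Removing recovered communities and repeating relaxes this requirement \cite{ACX,ZC}. These guarantees hold up to constants or logarithmic factors.

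\item \textbf{Equal communities.} The KS bound, which here reads $\theta^2=1$, was predicted to be the computational threshold in \cite{DKMZ}. Sohn and Wein \cite{SoW} and Chin, Mossel, Sohn and Wein \cite{CMSW} proved low-degree hardness below it, the latter for up to $n^{1/2-\delta}$ communities. With more than $\sqrt n$ communities the bound can be beaten \cite{CMSW,CGV}, which explains the lower limit in (H2). The effect of unequal degrees on belief propagation with a fixed number of groups was studied non-rigorously in \cite{ZMN}.

\item \textbf{One community.} Message passing finds a single small community down to $\theta^2=1/e$ \cite{DM,HWX}. A matching low-degree bound is in \cite{SoW}.

\item \textbf{Message passing and polynomials.} Schramm and Wein \cite{ScW} introduced cumulant bounds for low-degree estimation. Montanari and Wein \cite{MW} showed that approximate message passing is optimal among constant-degree polynomials for rank-one matrix estimation. Li \cite{Li} and Fu, Jones, Sohn and Wein \cite{FJSW} recently obtained results of this kind for growing degree. Li's argument, which takes cumulants conditionally on an auxiliary observation independent of the noise, is the closest to our lower bound. Our auxiliary observation is built from the noise, and our signal has polynomially large rank.
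\end{enumerate}

\subsection{This paper}

We define a number $\Lambda^\star$ that depends only on the profile, and prove the following.
\begin{itemize}
\item If $\Lambda^\star>1$, exact recovery is possible in polynomial time (Theorem~\ref{thm:easy}). The algorithm needs $q$, $\delta$ and the profile, but not $r$, the $n_k$ or the $p_k$.
\item If $\Lambda^\star<1$, polynomials of degree $n^c$ fail (Theorem~\ref{thm:hard}).
\item $\Lambda^\star$ lies between a KS-type quantity and $e$ times that quantity, and both bounds are tight (Proposition~\ref{prop:compare}).
\end{itemize}
Under (H1) and (H2), the condition of \cite[Theorem 3]{JHDF} for recovery by exhaustive search holds with a polynomial margin (Appendix~\ref{app:examples}). The transition at $\Lambda^\star=1$ therefore lies well inside the recoverable regime of that paper.

The mechanism is as follows. Degrees carry a bounded amount of information about the \emph{type} of a vertex, and message passing refines it. This information cannot separate two communities of the same type. It can, however, be used to reweight the vertices, and reweighting changes the KS ratio of every community. When some reweighted ratio exceeds one, the communities of that type can be found and deleted, and the process restarts on a smaller graph. Our lower bound shows that if this process stalls strictly below criticality, low-degree polynomials can go no further.

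\subsection{Examples}\label{sec:examples}

Here ``easy'' and ``hard'' refer to Theorems~\ref{thm:easy} and~\ref{thm:hard}. The computations are in Appendix~\ref{app:examples}.

\begin{example}[sizes do not matter]\label{ex:1}
Let $q=1/2$. Put half of the vertices in communities of size $n^{0.6}$ and half in communities of size $n^{0.9}$, all with the same $\theta$. The model is easy for $\theta^2>1$ and hard for $\theta^2<1$, just as for identical communities.
\end{example}

\begin{example}[isolated nodes]\label{ex:2}
Let a fraction $w$ of the vertices lie in communities with a common $\theta$, and let the rest be isolated, as in \cite{CX}. For $w=1/2$ the model is easy when $\theta^2>5/6$. If $\theta^2>1/e$ it is easy for all sufficiently small $w$. If $\theta^2<1/e$ it is hard for every $w$.
\end{example}

\begin{example}[weaker communities can be easier]\label{ex:3}
Suppose there are no isolated nodes and every community has $\theta^2=0.99$. This model is hard. Now lower $p_k$ on communities covering half of the vertices, until they have $\theta^2=0.51$. The new model is easy: all communities, including the weakened ones, are recovered exactly.
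\end{example}

\section{Main Results}\label{sec:main}

We say that an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Constants depend only on $\delta$ and the profile, and $\Ot$ hides powers of $\log n$.

Let $\Sc\subseteq\Tc$ contain a positive type, and put $w_\Sc=\sum_{a\in\Sc}w_a$. Given a positive semidefinite matrix $K$ indexed by $\Sc$, choose vectors $\mu_a$ with Gram matrix $K$, and let $\varphi_a$ be the density of $N(\mu_a,I)$. Define
\begin{equation}\label{eq:Phi}
\Phi_\Sc(K)(a,b)=\theta_a\theta_b\int\frac{\varphi_a\,\varphi_b}{\sum_{c\in\Sc}w_c\varphi_c}\,.
\end{equation}
This depends on the vectors only through $K$. For $\lambda>0$, consider the recursion
\begin{equation}\label{eq:SE}
K_0=0,\qquad K_{t+1}=\lambda^{-1}\Phi_\Sc(K_t),
\end{equation}
and set
\begin{equation}\label{eq:Lambda}
\Lambda(\Sc)=\sup\{\lambda>0:\ K_t(a,a)>1\text{ for some }t\text{ and }a\},\qquad
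\Lambda^\star=\min_\Sc\Lambda(\Sc).
\end{equation}
The minimum is over all sets containing a positive type. We use two elementary properties.
\begin{itemize}
\item \emph{Normalization.} Replacing $(w_a,\theta_a)$ by $(w_a/w_\Sc,\theta_a/\sqrt{w_\Sc})$ leaves $\Phi_\Sc$ unchanged. When $w_\Sc=1$, write $P_a=N(\mu_a,I)$, $P=\sum_aw_aP_a$ and $L_a=dP_a/dP\le1/w_a$. Then $\Phi_\Sc(K)(a,b)=\theta_a\theta_b\E_PL_aL_b$.
\item \emph{Monotonicity.} If $K\preceq K'$, then $\Phi_\Sc(K)\preceq\Phi_\Sc(K')$. Indeed, $\mu_a=B\mu'_a$ for a contraction $B$, so $P_a$ is obtained from $P'_a$ by applying $B$ and adding noise that does not depend on $a$. Hence $L_a$ is a conditional expectation of $L'_a$, and Jensen's inequality applies. In particular, $K_t$ increases with $t$ and decreases with $\lambda$.
\end{itemize}

\subsection{Efficient Recovery}

\begin{theorem}\label{thm:easy}
If $\Lambda^\star>1$, a randomized polynomial-time algorithm achieves exact recovery w.o.p. More generally, every profile determines a set $\Sc^\circ\subseteq\Tc$ such that the algorithm w.o.p.\ outputs exactly the communities with types outside $\Sc^\circ$, and either $\Sc^\circ$ has no positive type or $\Lambda(\Sc^\circ)\le1$.
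\end{theorem}

We count operations on real numbers, and the exponent of the running time depends on $\delta$ and the profile. The proof, in Appendix~\ref{app:easy}, conditions on the labels, so it also covers prescribed community sizes.

The algorithm runs a weighted power iteration from a seed vertex for $O(\log n)$ steps. To reach the sharp constant, the weights and the iteration must each use almost all of the edges, so they are dependent. We handle this with color coding \cite{AYZ}, used for block models in \cite{HS}, together with a Gaussian correction that cancels the correlation between a weight and the message it multiplies.

\subsection{When is Recovery Hard?}

\begin{theorem}\label{thm:hard}
Suppose $\Lambda(\Sc)<1$. There are $c,C>0$ such that the following holds for large $n$. Let $f$ be a polynomial of degree at most $n^c$ in the entries of $A$. Its coefficients may depend arbitrarily on the set of vertices with types outside $\Sc$, on their labels, and on the edges that touch them. Then for every community $k$ with type in $\Sc$,
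\begin{equation}\label{eq:hard}
\E\big[f\,\one\{\sigma_1=k\}\mid\sigma_2=k\big]\le C\pi_k\,\E[f^2\mid\sigma_2=k]^{1/2}.
\end{equation}
Consequently, if $\chi$ indicates that vertices $1$ and $2$ lie in a common community with type in $\Sc$, then
\[
\E(f-\chi)^2\ge(1-C^2n^{-\delta})\,\E\chi^2 .
\]
\end{theorem}

The estimator $f=0$ has error $\E\chi^2$, whereas exact recovery w.o.p.\ gives error $o(\E\chi^2)$. Failure at degree $n^c$ is the standard evidence of hardness for such problems \cite{ScW,SoW,CMSW}. It is a statement about polynomials, and we do not claim a lower bound against all efficient algorithms. The proof is in Appendix~\ref{app:hard}. Unless $\Lambda(\Sc^\circ)=1$, the two theorems classify every individual community as easy or hard.

\subsection{Comparison with the Kesten--Stigum Bound}

\begin{proposition}\label{prop:compare}
Let $\theta_\Sc=\max_{a\in\Sc}\theta_a$. Then
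\[
\theta_\Sc^2/w_\Sc\le\Lambda(\Sc)\le e\,\theta_\Sc^2/w_\Sc .
\]
The first inequality is an equality if and only if $|\Sc|=1$. If $\Sc$ consists of the isolated nodes and one positive type whose relative weight tends to zero, then $w_\Sc\Lambda(\Sc)/\theta_\Sc^2\to e$.
\end{proposition}

So any difference between relative densities lets the first communities be found strictly below the KS bound. Minimizing over $\Sc$ gives, in the original parameters,
\[
\Lambda_{\rm KS}\le\Lambda^\star\le e\,\Lambda_{\rm KS},\qquad
\Lambda_{\rm KS}=\min_{k\ge1}\frac{\rho_k^2}{q(1-q)\sum_{l\ge0:\ \rho_l\le\rho_k}n_l}\,.
\]

\section{Future Directions}

\paragraph{General Profiles.} The recursion \eqref{eq:SE} makes sense for any compactly supported law of relative densities. Our proofs use finiteness of $\Tc$ to bound likelihood ratios and the number of deletion stages. The critical case $\Lambda^\star=1$ is also open.

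\paragraph{Smaller Communities.} Below size $\sqrt n$, short cycles carry information about sizes. We do not expect relative densities alone to determine the threshold there.

\paragraph{Faster Algorithms.} Color coding is expensive near the threshold. It would be useful to reach $\Lambda^\star=1$ in nearly linear time, and without knowing the profile.

\appendix
\section{Proofs for Efficient Recovery}\label{app:easy}

\begin{proposition}\label{prop:stage}
If $\Lambda(\Sc)>1$, there is a nonempty set $\Sc'\subseteq\Sc$ of positive types, depending only on the profile and $\Sc$, with the following property. Given the subgraph induced on the vertices with types in $\Sc$, a polynomial-time procedure w.o.p.\ outputs exactly the communities with types in $\Sc'$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Start with $\Sc=\Tc$. While $\Sc$ has a positive type and $\Lambda(\Sc)>1$, apply the procedure, delete its output, and replace $\Sc$ by $\Sc\setminus\Sc'$. Let $\Sc^\circ$ be the final set. The sequence of sets is deterministic, so a union bound over the at most $|\Tc|$ corresponding subgraphs proves the theorem.
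\end{proof}

We now prove the proposition. Let $n$ denote the number of vertices of the subgraph, and normalize the profile so that $w_\Sc=1$. Condition on the labels, and let $n_k$ now denote $|V_k|$. W.o.p.\ all sizes are within a factor $1+o(1)$ of their means. Put $d=nq(1-q)$, $W_{ij}=(A_{ij}-q)/\sqrt d$ for $i\ne j$, and $W_{ii}=0$. For distinct $i,j\in V_k$ we have $\E W_{ij}=\vartheta_k/n_k$, where $\vartheta_k=\theta_{a(k)}+o(1)$ and $\vartheta_0=0$. All other entries have mean zero. Moreover,
\begin{equation}\label{eq:W}
|W_{ij}|\le d^{-1/2},\qquad\sum_{j\ne i}|\Var W_{ij}-1/n|\le Cd^{-1/2}.
\end{equation}
For $k\ge1$ put $u_k=\sqrt n/n_k$. By (H2),
\begin{equation}\label{eq:scales}
d^{-1/4}+u_k+n_k/n\le Cn^{-\delta},\qquad d^{-1/2}+n_k^{-1/2}\le Cn^{-\delta/2}u_k .
\end{equation}

\subsection{The Weights}

\begin{lemma}\label{lem:weights}
There are $T\ge1$, $\epsilon>0$, functions $F:(\R^\Sc)^T\to(\R^\Sc)^T$ and $\omega:(\R^\Sc)^T\to[0,\infty)$, and laws $G_a$ with mixture $G=\sum_aw_aG_a$, such that:
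\begin{enumerate}[(i)]
\item $F$, $\omega$ and their first two derivatives are bounded, and block $t$ of $F(x)$ depends only on the first $t-1$ blocks of $x$;
\item $G_a=N(\theta_a\E_{G_a}F,\ \E_GFF^\top+\epsilon^2I)$;
\item $\E_G\omega^2<1$, and $\gamma_a:=\theta_a\E_{G_a}\omega$ exceeds $1$ for some $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run \eqref{eq:SE} with $\lambda=1$. By monotonicity, $K_{T+1}(a_*,a_*)>1$ for some $T\ge1$ and $a_*$. For $x=(x^1,\dots,x^T)$ put $L^0=\one$ and
\[
L^t_a(x)=\frac{\exp(\theta_ax^t_a-K_t(a,a)/2)}{\sum_bw_b\exp(\theta_bx^t_b-K_t(b,b)/2)},\qquad F=(L^0,\dots,L^{T-1}).
\]
Take $\omega$ to be a positive multiple of $L^T_{a_*}$. Then (i) holds, and (ii) determines the $G_a$ block by block, continuously in $\epsilon\ge0$.

Let $\epsilon=0$. We claim that $L^t_a$ is the likelihood ratio of block $t$ under $G_a$ against $G$, and that $\theta_a\theta_b\E_GL^t_aL^t_b=K_{t+1}(a,b)$. For $t=0$, with an empty block, this is clear. If it holds for $t$, then block $t+1$ has law $N(\theta_a\Sigma e_a,\Sigma)$ under $G_a$, where $\Sigma=\E_GL^t(L^t)^\top$. Its density against $N(0,\Sigma)$ is $\exp(\theta_ax^{t+1}_a-K_{t+1}(a,a)/2)$, and the whitened means $\theta_a\Sigma^{1/2}e_a$ have Gram matrix $K_{t+1}$. This proves the claim for $t+1$.

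Hence $\gamma_{a_*}^2/\E_G\omega^2=K_{T+1}(a_*,a_*)>1$ at $\epsilon=0$. The ratio stays above one for small $\epsilon>0$, and scaling $\omega$ gives (iii).
\end{proof}

Let $\Sc'=\{a:\gamma_a>1\}$ and $\alpha=\delta/100$. For a community $l$, write $\gamma_l=\gamma_{a(l)}$ and $\bar\gamma_l=\max(1,\gamma_l)$, and define its \emph{time}
\[
t_l=\min\{t\in\mathbb N:\ u_l\bar\gamma_l^{\,t}\ge n^{5\alpha}\}.
\]
The time is finite exactly when $a(l)\in\Sc'$, and then $1\le t_l\le C_1\log n$. Fix $\zeta>0$ such that $(1\pm\zeta)^{C_1\log n}\in[n^{-\alpha},n^\alpha]$. Next fix a small $\tau>0$, and let $J=\lceil2C_1\tau^{-1}\log n\rceil$. We write $o_\tau(1)$ for errors that vanish uniformly as $n\to\infty$ and then $\tau\to0$.

Give each vertex a uniformly random color in $[J]$, and condition on the colors. A \emph{cell} is the set of vertices with a given label $k$ and a given color. W.o.p.\ every cell has size $(1+o(1))n_k/J$. For $I\subseteq[J]$, let $U_I$ be the set of vertices with colors in $I$. The \emph{level} of $I$ is $|I|-\lceil(1-\tau)J\rceil$. Whenever a vertex $i\in U_I$ is under discussion, $I'$ denotes $I$ with the color of $i$ removed. Put $x_i^I=0$ at level zero, and at positive levels put
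\begin{equation}\label{eq:x}
x_i^I=\sum_{j\in U_{I'}}W_{ij}F(x_j^{I'})+\epsilon g_i^I\qquad(i\in U_I),
\end{equation}
where the $g_i^I$ are independent standard Gaussian vectors.

Later we also use a seed vertex $v$ whose color is not in $I$. Let $\Fc_I$ be generated by the edges inside $U_I\cup\{v\}$ and the Gaussian vectors indexed by subsets of $I$. Every quantity with superscript $I$ will be $\Fc_I$-measurable. The colors give us the following fact:
\begin{quote}
Given $\Fc_{I'}$, the variables $W_{ij}$ and $g_i^I$, for $i$ of the removed color and $j\in U_{I'}$, are independent and have their unconditional laws.
\end{quote}
We apply concentration inequalities to one color at a time, conditionally on $\Fc_{I'}$. There are $2^J=n^{O(1)}$ sets $I$, so union bounds over sets, cells and vertices preserve overwhelming probability.

\begin{lemma}\label{lem:SE}
Let $\phi$ be a fixed bounded Lipschitz function. W.o.p., for every $I$ of level at least $T$ and every cell in $U_I$, of type $a$ say, the following quantities equal $\E_{G_a}\phi+o_\tau(1)$: each $\E[\phi(x_i^I)\mid\Fc_{I'}]$ with $i$ in the cell, and the average of $\phi(x_i^I)$ over the cell.
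\end{lemma}

\begin{proof}
We prove this by induction on $t\le T$, for functions of the first $t$ blocks and levels at least $t$. The case $t=0$ is trivial. By \eqref{eq:W}, for $i\in V_k$ the conditional mean and covariance of $x_i^I$ are
\[
\frac{\vartheta_k}{n_k}\sum_{j\in V_k\cap U_{I'}}F(x_j^{I'}),\qquad
\frac1n\sum_{j\in U_{I'}}F(x_j^{I'})F(x_j^{I'})^\top+\epsilon^2\,\mathrm{Id}+O(d^{-1/2}).
\]
Since $|I'|\ge(1-\tau)J$, induction and Lemma~\ref{lem:weights}(i),(ii) show that on the first $t$ blocks these agree with those of $G_a$ up to $o_\tau(1)$. The non-Gaussian summands in \eqref{eq:x} are $O(d^{-1/2})$, so the Lindeberg central limit theorem gives the first assertion. Hoeffding's inequality gives the second.
\end{proof}

\subsection{Growing a Community from a Seed}

Fix a seed $v$ with label $k$, possibly $k=0$, and use only sets $I$ that omit its color. We define vectors $z^I\in\R^{U_I}$ and track their community means
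\[
M_l^I=\frac1{n_l}\sum_{j\in V_l\cap U_I}z_j^I\quad(l\ge1),\qquad M_0^I:=0 .
\]
Statements about $M_k^I$ below apply when $k\ge1$. At level $T$ let $z_i^I=\sqrt nW_{vi}$. For the next $\lceil1/\delta\rceil$ levels let $z_i^I=\sum_{j\in U_{I'}}W_{ij}z_j^{I'}$. These unweighted steps spread the vector out.

\begin{lemma}\label{lem:warm}
After these steps, w.o.p.\ $\|z^I\|_\infty=\Ot(1)$, $cu_k\le M_k^I\le Cu_k$, and $|M_l^I|=\Ot(n^{-\delta/2}u_l)$ for all communities $l\ne k$.
\end{lemma}

\begin{proof}
The matrix Bernstein inequality \cite{Tro} gives $\|W\|=\Ot(1)$. Each step multiplies $\max_I\|z^I\|_2$ by at most $\sqrt J\|W\|$, so $\|z^I\|_2^2=\Ot(n)$ throughout.

Initially $M_l^I/u_l=\sum_{j\in V_l\cap U_I}W_{vj}$. This sum has variance $O(n^{-\delta})$ and summands bounded by $d^{-1/2}$, so Bernstein's inequality gives the stated bounds on the means. In a later step, one color contributes $n^{-1/2}\sum_{i,j}W_{ij}z_j^{I'}$ to $M_l^I/u_l$, with $i$ ranging over a cell. The conditional mean is $(1+o(1))J^{-1}\vartheta_lM_l^{I'}/u_l$. The variance is at most $n^{-1}\|z^{I'}\|_2^2(n_l/n+Cd^{-1/2})=\Ot(n^{-\delta})$, and the summands are $\Ot(d^{-1/2})$. So the bounds on the means persist for a bounded number of steps.

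Finally, a coordinate $z_i^I$ has conditional mean $O(1)$ and variance $\Ot(1+d^{-1/2}\|z^{I'}\|_\infty^2)$. Bernstein's inequality gives $|z_i^I|=\Ot(1+n^{-\delta}\|z^{I'}\|_\infty)$. Initially $\|z^I\|_\infty\le\sqrt n$, and the claim follows.
\end{proof}

Now fix $1\le t\le C_1\log n$. Call a community $l$ \emph{retired} if $t_l<t$, and assume that $v$ is not in a retired community. Multiply the vectors of Lemma~\ref{lem:warm} by $n^{-\alpha}$ and set them to zero on retired communities. Call this step $0$. At each following level, put
\begin{equation}\label{eq:yz}
\beta^{I'}=\frac1n\sum_{j\in U_{I'}}z_j^{I'}F(x_j^{I'}),\qquad
y_i^I=\sum_{j\in U_{I'}}W_{ij}z_j^{I'}-\epsilon^{-1}\langle\beta^{I'},g_i^I\rangle,\qquad
z_i^I=\omega(x_i^I)\,y_i^I,
\end{equation}
except that $z_i^I=0$ on retired communities. Retired vertices still take part in \eqref{eq:x}. The choice of $J$ leaves enough levels for $t+1$ steps.

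\begin{lemma}\label{lem:grow}
If $\tau$ is small enough, then w.o.p.\ the following holds at step $t+1$, for all $I$ and $i\in U_I$. If $y_i^I>n^{2\alpha}$, then $i$ and $v$ lie in the same community. If $k\ge1$, $t_k=t$ and $i\in V_k$, then $y_i^I>n^{2\alpha}$.
\end{lemma}

\begin{proof}
We show by induction that at each step $s\le t$, for all $I$,
\begin{align}
&\|z^I\|_2^2\le n,\qquad\|z^I\|_\infty\le n^{6\alpha},\qquad\|\beta^I\|\le n^{-\alpha/2},\label{eq:i1}\\
&|M_l^I|\le(s+1)\,n^{7\alpha-\delta/2}\,u_l\bar\gamma_l^{\,s}(1+\zeta)^s\quad\text{for communities }l\ne k,\label{eq:i2}\\
&|M_k^I|\le Cn^{-\alpha}u_k\bar\gamma_k^{\,s}(1+\zeta)^s,\quad\text{and}\quad M_k^I\ge cn^{-\alpha}u_k\gamma_k^s(1-\zeta)^s\ \text{ if }\gamma_k>1.\label{eq:i3}
\end{align}
Step $0$ follows from Lemma~\ref{lem:warm}. Retired communities have mean zero, and all others satisfy $u_l\bar\gamma_l^{\,s}\le Cn^{5\alpha}$. So \eqref{eq:i2}, \eqref{eq:i3} and \eqref{eq:scales} imply
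\begin{equation}\label{eq:small}
|M_k^I|\le Cn^{5\alpha},\qquad|M_l^I|\le n^{-\delta/3}\ \ (l\ne k),\qquad
\sum_l\frac{n_l}n\big(|M_l^I|+|M_l^I|^2\big)\le Cn^{-\delta/3}.
\end{equation}

Assume the bounds at step $s$, take $I$ at step $s+1$, and condition on $\Fc_{I'}$. Abbreviate $z_j=z_j^{I'}$, $F_j=F(x_j^{I'})$, $\beta=\beta^{I'}$ and $x_i=x_i^I$. For $i\in V_l$ write
\begin{equation}\label{eq:split}
y_i^I=\vartheta_lM_l^{I'}+\xi_i .
\end{equation}
Here $\xi_i$ is a sum of independent centered terms of size $O(n^{6\alpha}d^{-1/2})=o(1)$ and a Gaussian of variance $o(1)$. By \eqref{eq:W} and \eqref{eq:i1}, $\E\xi_i^2\le1+o(1)$. Thus $\xi_i$ has uniformly exponential tails, and $|\xi_i|\le\log^2n$ w.o.p. With \eqref{eq:small}, this gives the bound on $\|z^I\|_\infty$.

\emph{Decorrelation.} Let $\phi$ be $\omega$ or a coordinate of $\omega F$. For a two-valued variable $X$, the covariance of $X$ and $h(X)$ is $\Var X$ times the difference quotient of $h$. The two values of $W_{ij}$ differ by $d^{-1/2}$, so
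\[
\Cov(W_{ij},\phi(x_i))=\Var(W_{ij})\big(\langle F_j,\E\nabla\phi(x_i)\rangle+O(d^{-1/2})\big).
\]
Multiply by $z_j$ and sum. By \eqref{eq:W}, the result is $\langle\beta,\E\nabla\phi(x_i)\rangle+O(n^{6\alpha}d^{-1/2})$. Gaussian integration by parts gives $\E[\phi(x_i)\epsilon^{-1}\langle\beta,g_i^I\rangle]=\langle\beta,\E\nabla\phi(x_i)\rangle$. The main terms cancel, so
\[
\E[\phi(x_i)\xi_i]=O(n^{6\alpha}d^{-1/2}).
\]
Truncating $\xi_i$ at $\log^2n$ and applying Hoeffding's inequality, we get for each cell with label $l$
\begin{equation}\label{eq:cell}
\frac1{n_l}\sum_{i\in\rm cell}\phi(x_i)y_i^I=\Big(\frac{\vartheta_l}{n_l}\sum_{i\in\rm cell}\phi(x_i)\Big)M_l^{I'}+\Ot\big(n^{6\alpha}d^{-1/2}+n_l^{-1/2}\big).
\end{equation}

\emph{The means.} For a community $l$ that is not retired, take $\phi=\omega$ and sum \eqref{eq:cell} over the colors in $I$. The coefficients in parentheses are nonnegative. By Lemma~\ref{lem:SE}, their sum is within $\zeta/2$ of $\gamma_l$ when $\tau$ is small. By \eqref{eq:scales}, the total error is at most $n^{7\alpha-\delta/2}u_l$. This proves \eqref{eq:i2}. For $l=k$ the error is $o(n^{-2\alpha}u_k)$, which is absorbed by the remaining slack $\zeta/2$. This proves \eqref{eq:i3} with the same constants. Now take $\phi$ to be a coordinate of $\omega F$, and sum \eqref{eq:cell} with weights $n_l/n$ over all cells that are not retired. By \eqref{eq:small}, $\|\beta^I\|=O(n^{-\delta/3})$.

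\emph{The norm.} We have $\Cov(x_i,\xi_i)=\sum_j\Var(W_{ij})z_jF_j-\beta=o(1)$. The central limit theorem for $(x_i,\xi_i)$, uniform integrability of $\xi_i^2$, and Lemma~\ref{lem:SE} give
\[
\E[\omega(x_i)^2\xi_i^2]=\E\omega(x_i)^2\,\E\xi_i^2+o(1)\le\E_{G_{a(l)}}\omega^2+o_\tau(1).
\]
By truncation and Hoeffding's inequality, $n^{-1}\sum_{i\in U_I}\omega(x_i)^2\xi_i^2\le\E_G\omega^2+o_\tau(1)$. The first term in \eqref{eq:split} contributes $o(\sqrt n)$ to $\|z^I\|_2$, by \eqref{eq:small}. Since $\E_G\omega^2<1$, we get $\|z^I\|_2^2\le n$ for small $\tau$. This completes the induction.

Finally, apply \eqref{eq:split} at step $t+1$. If $l\ne k$ or $l=0$, then $y_i^I=\Ot(1)$. If $l=k$ and $t_k=t$, then \eqref{eq:i3} gives $y_i^I\ge c'n^{3\alpha}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}}

We need to recognize a complete community. Let $\theta_-$ be the smallest positive $\theta_a$, and for a set $B$ put $e_B(i)=\sum_{j\in B}W_{ij}$. \emph{Accept} $B$ if $e_B\ge2\theta_-/3$ on $B$ and $e_B\le\theta_-/3$ outside $B$. Singletons are never accepted.

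By Bernstein's inequality, w.o.p.\ $e_{V_k}(i)=\vartheta_k\one\{i\in V_k\}+o(1)$ for all $i$ and all $k\ge1$. So $V_k$ is accepted, and these values reveal its type. Write the block of $W$ on $V_k$ as $(\vartheta_k/n_k)\one\one^\top+N$. We have just seen that $\|N\one\|_\infty=o(1)$. The matrix Bernstein inequality, with variance parameter $O(n^{-\delta})$, gives $\|N\|=o(1)$ w.o.p. If $\emptyset\ne B\subsetneq V_k$ and $E=V_k\setminus B$, then
\[
\one_B^\top N\one_B=o(|B|),\qquad\one_E^\top N\one_B=\one_E^\top N\one-\one_E^\top N\one_E=o(|E|).
\]
So the averages of $e_B$ over $B$ and over $E$ differ by $o(1)$. Hence w.o.p.\ every nonempty proper subset of every community is rejected.

The procedure runs rounds $t=1,\dots,\lfloor C_1\log n\rfloor$. Round $t$ is as follows.
\begin{enumerate}
\item For every seed $v$ that is not retired, run \eqref{eq:yz} up to step $t+1$. Join $v$ to $i$ if $y_i^I>n^{2\alpha}$ for some $I$ at that step.
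\item Test each connected component of the resulting graph. For each accepted component, compute its time from its size and type. Output and retire those whose time is $t$.
\end{enumerate}
The set $\{l:t_l<t\}$ is determined by the labels, so w.o.p.\ Lemma~\ref{lem:grow} holds for all $t$ and all seeds at once. Suppose this is the retired set at the start of round $t$. Then every component is a singleton or a subset of a community. If $t_k=t$, any two vertices of $V_k$ with different colors are joined, so $V_k$ is a component. Thus round $t$ outputs exactly the communities with time $t$. By induction, the procedure outputs exactly the communities with types in $\Sc'$. Its running time is $2^Jn^{O(1)}=n^{O(1)}$. \qed

\section{Proofs for Low-Degree Hardness}\label{app:hard}

For an indicator $\chi$ and an observation $Y$, let $\Corr_D$ be the supremum of $\E[\chi f(Y)]$ over polynomials of degree at most $D$ with $\E f^2\le1$. Always $\Corr_D\le1$. We use two facts.
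\begin{enumerate}[(F1)]
\item If the coefficients of $f$ may depend on side information, then $\Corr_D^2$ is at most the expectation of its conditional value given that information. This is the Cauchy--Schwarz inequality.
\item Applying an affine map to $Y$ and adding independent noise cannot increase $\Corr_D$. Indeed, averaging $f$ over the added noise preserves $\E[\chi f]$, and increases neither the degree nor $\E f^2$.
\end{enumerate}
A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1$ off the diagonal and $2$ on it. For a label $k$ we write $\theta_k=\theta_{a(k)}$. Let $S$ be the matrix with rows
\[
s_i=\sqrt{\theta_{\sigma_i}/\pi_{\sigma_i}}\;e_{\sigma_i}.
\]
We first prove a lower bound for nearly centered signals. We then center the actual signal by revealing what message passing would learn about the types.

\subsection{Nearly Centered Signals}

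\begin{lemma}\label{lem:centered}
For $C_0\ge1$ and $0<\lambda<1$ there is a constant $C_2$ with the following property. Let $\pi$ be a probability vector. Let $\sigma_1,\dots,\sigma_n$ be independent, with $\mathbb P(\sigma_i=k)=\pi_kL_{ik}$ and $0\le L_{ik},\theta_k\le C_0$. Let $\Xi=M+H(S-\E S)$ for deterministic matrices $M,H$ with any number of rows, and observe $\Xi\Xi^\top/\sqrt n$ plus an independent GOE matrix. Suppose that for all $i,j,k$,
\[
\frac1n\sum_{h=1}^n\theta_k^2L_{hk}^2\le\lambda,\qquad\|Me_k\|^2\le\varepsilon^2n\pi_k,\qquad n\pi_k^2\ge\varepsilon^{-2},\qquad|(H^\top H-I)_{ij}|\le n^{-3/4}.
\]
If $D\ge1$ and $(2D)^{C_2}\le1/\varepsilon$, then the target $\chi=\one\{\sigma_1=k_0\}$ has $\Corr_D\le C_2\pi_{k_0}$.
\end{lemma}

\begin{proof}
In this proof $\Gamma$ denotes a quantity of the form $(2D)^{O(1)}$, whose exponent depends only on $C_0$ and $\lambda$ and may change from line to line. Since $n\ge\varepsilon^{-2}$, we may choose $C_2$ at the end so that every such $\Gamma$ is at most $\frac12\min(n^{1/4},\varepsilon^{-1/3})$.

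\emph{Step 1: expansion in graphs.} By (F2), we may instead observe $X=\Xi\Xi^\top/\sqrt{2n}$ with independent standard Gaussian noise on every ordered pair. For such additive Gaussian models, \cite[Theorem 2.2]{ScW} states that
\begin{equation}\label{eq:SW}
\Corr_D^2\le\sum_{m=0}^D\frac{\|\kappa_m\|^2}{m!},\qquad
\kappa_m(v_1,\dots,v_{2m})=\cum(\chi,X_{v_1v_2},\dots,X_{v_{2m-1}v_{2m}}).
\end{equation}
Here $\cum$ is the joint cumulant and tensor norms are Frobenius norms. (If $g(X)$ is the average of $f$ over the noise, then $\E\chi g=\sum_m\langle\kappa_m,\E\nabla^mg\rangle/m!$ and $\E f^2=\sum_m\E\|\nabla^mg\|^2/m!$, which gives \eqref{eq:SW}.) We have $\kappa_0\le C_0\pi_{k_0}$.

Let $m\ge1$. Regard $1,\dots,2m$ as half-edges, with $2j-1$ and $2j$ forming edge $j$. A partition $\rho$ of $\{*,1,\dots,2m\}$ defines a multigraph whose vertices are the blocks, rooted at the block containing $*$. The formula for cumulants of products \cite{LS} gives
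\[
\kappa_m=(2n)^{-m/2}\sum_{\rho\text{ connected}}T_\rho .
\]
Here $T_\rho$ is a sum over all assignments of a label to each edge. Each term is the product, over blocks, of the joint cumulant of the variables in the block, where $*$ stands for $\chi$ and a half-edge $h$ with label $k_h$ stands for $\Xi_{v_hk_h}$.

Call a non-root block a \emph{leaf} if it has size one and a \emph{link} if it has size two. Let $H_i$ be column $i$ of $H$. By independence, the tensor of a leaf is $Me_k$. The tensors of any other non-root block $b$, and of the root $b$, are respectively
\[
\sum_i\cum\big(s_i(k_h):h\in b\big)H_i^{\otimes|b|}\qquad\text{and}\qquad
\cum\big(\chi,\,s_1(k_h):h\in b\setminus\{*\}\big)H_1^{\otimes(|b|-1)}.
\]

Suppose the graph has $\ell$ leaves and cycle rank $z$, so that it has $m-z$ non-root vertices. Suppressing all links leaves a graph with $p\ge1$ edges and $p-z$ non-root vertices. Counting degrees gives $2p\ge\ell+3(p-z-\ell)$, hence
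\begin{equation}\label{eq:p}
p\le3(z+\ell).
\end{equation}

The group that permutes and flips the edges has order $2^mm!$. Its orbits on connected partitions are the isomorphism classes of rooted multigraphs. Fix $\rho,\rho'$ in one orbit. Call a link \emph{shared} if it is a block of both, and suppose each has $u$ unshared links. We will prove
\begin{equation}\label{eq:pair}
|\langle T_\rho,T_{\rho'}\rangle|\le\pi_{k_0}^2\,n^m\,\varepsilon^{2(z+\ell)}\,\Gamma^{p+u}\,n^{-(u-p)_+/4}.
\end{equation}
The edges split into $p+u$ paths whose interior vertices are the shared links. Call all other blocks \emph{terminal}. Fix labels $\mathbf k$ on the $2(p+u)$ half-edges at the ends of the paths, and sum over the interior labels. The resulting part $T_{\rho,\mathbf k}$ of $T_\rho$ is a tensor product, with one factor for each path and one for each terminal block.

\emph{Step 2: paths.} The Gram matrix of the tensors $H_i^{\otimes j}$ is the entrywise $j$th power of $H^\top H$. By row sums, its operator norm is at most $2n^{1/4}$ for $j=1$, and at most $1+2n^{-1/2}$ for $2\le j\le2D$. Also $(1+2n^{-1/2})^{D}\le2$.

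Let $\Sigma_i=\Cov(s_i)=\Delta_i-\bar s_i\bar s_i^\top$, where $\Delta_i=\operatorname{diag}(\theta_kL_{ik})$ and $\bar s_i(k)=\sqrt{\theta_k\pi_k}L_{ik}$. Note that $\|\bar s_i\|\le C_0$. A path with $j$ interior vertices and end labels $k,l$ has the tensor
\[
\sum_{i_1,\dots,i_j}(\Sigma_{i_1}\cdots\Sigma_{i_j})_{kl}\;H_{i_1}^{\otimes2}\otimes\dots\otimes H_{i_j}^{\otimes2}.
\]
We claim that its norm is at most
\begin{equation}\label{eq:path}
Cn^{j/2}\big(\one\{k=l\}+\sqrt{\pi_k\pi_l}\big),
\end{equation}
with $C$ independent of $j$. It suffices to bound the root mean square of the coefficient when $i_1,\dots,i_j$ are independent and uniform. Since $0\preceq\Sigma_i\preceq\Delta_i$, the first hypothesis and Cauchy--Schwarz give
\[
0\preceq\frac1n\sum_i\Sigma_i\otimes\Sigma_i\preceq\frac1n\sum_i\Delta_i\otimes\Delta_i\preceq\lambda I .
\]
So for fixed vectors $y,y'$, the root mean square of $y^\top\Sigma_{i_1}\cdots\Sigma_{i_h}y'$ is at most $\lambda^{h/2}\|y\|\|y'\|$.

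Expand $\Sigma_{i_1}\cdots\Sigma_{i_j}$ according to the first and last positions at which the rank-one term is chosen, keeping the full matrices $\Sigma_i$ between them. The purely diagonal term contributes at most $\lambda^{j/2}\one\{k=l\}$. In each of the at most $j^2$ other terms, condition on the indices at the first and last positions. The two diagonal stretches and the middle stretch are independent, so the term contributes at most $C\lambda^{(j-2)/2}\sqrt{\pi_k\pi_l}$. Since $j^2\lambda^{j/2}$ is bounded, \eqref{eq:path} follows.

\emph{Step 3: terminal blocks.} Put $k_*=k_0$ and
\[
g_b(\mathbf k)=\prod_{h\in b\setminus\{*\}}\pi_{k_h}^{-1/2}\prod_{k\in\{k_h:\,h\in b\}}\pi_k ,
\]
where the second product is over distinct labels. In the moment--cumulant formula for the indicators $\one\{\sigma_i=k_h\}$, every nonzero term contains a factor $\pi_kL_{ik}$ for each distinct label. The absolute values of the coefficients sum to at most $|b|^{|b|}$. So the cumulants in Step 1 are at most $\Gamma^{|b|}g_b$ in absolute value. The tensor of a terminal block therefore has norm at most $\Gamma^{|b|}g_b$ times
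\[
1\ \text{ for the root},\qquad\varepsilon\sqrt n\ \text{ for a leaf},\qquad\sqrt n\ \text{ otherwise}.
\]
The tensor of a link is a matrix, and its operator norm is at most $\Gamma g_bn^{1/4}$.

The inner product $\langle T_{\rho,\mathbf k},T_{\rho',\mathbf k'}\rangle$ is the product of the inner product of the path factors and that of the terminal factors. Bound the first by Cauchy--Schwarz. For the second, note that a full contraction in which every index joins two different tensors is at most the product of their norms. This follows by contracting two tensors at a time over all their common indices.

If both half-edges of an unshared link of $\rho$ lie in one block of $\rho'$, that block is not a link. The non-link blocks of $\rho'$ hold $2p$ half-edges, so at least $(u-p)_+$ unshared links of $\rho$ meet two different blocks of $\rho'$. Absorb each of these, as a linear map, into one of those two blocks. This costs its operator norm, and every index still joins two different tensors. So we gain a factor $n^{-1/4}$ for each. Altogether,
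\begin{equation}\label{eq:almost}
|\langle T_\rho,T_{\rho'}\rangle|\le\Gamma^{p+u}\,n^{m-z}\,\varepsilon^{2\ell}\,n^{-(u-p)_+/4}\,\Omega_\rho\Omega_{\rho'},
\end{equation}
where
\[
\Omega_\rho=\sum_{\mathbf k}\ \prod_{b\text{ terminal}}\ \prod_{k\in\{k_h:\,h\in b\}}\pi_k\ \prod_{\text{paths}}\Big(\frac{\one\{k=l\}}{\pi_k}+1\Big).
\]
In the last product $k,l$ are the end labels of the path; we have moved the factors $\pi_{k_h}^{-1/2}$ onto the paths.

\emph{Step 4: labels.} Fix the pattern of equalities among the labels within each terminal block, and choose one of the two summands for each path. There are at most $\Gamma^{p+u}$ choices. Split each block according to its pattern, and delete the paths for which $1$ was chosen. Neither operation increases the cycle rank. The corresponding part of $\Omega_\rho$ is at most $\pi_{k_0}\E\prod\one\{k=l\}/\pi_k$. Here the product is over the remaining paths, the vertex containing $*$ has label $k_0$, and the other vertices have independent labels with law $\pi$.

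Choose a spanning forest. At most $z$ paths lie outside it, and each contributes at most $1/\pi_{\min}$. The product over the forest has expectation one, as we see by integrating out unpinned leaves one at a time. Hence $\Omega_\rho\le\Gamma^{p+u}\pi_{k_0}\pi_{\min}^{-z}$, and likewise for $\rho'$. Since $n\pi_{\min}^2\ge\varepsilon^{-2}$, \eqref{eq:almost} gives \eqref{eq:pair}.

\emph{Step 5: summation.} Given $\rho$ and $u$, the partition $\rho'$ is determined by a choice of $u$ links and a partition of $2p+2u+1$ elements. So there are at most $\Gamma^{p+u}$ possibilities. Summing \eqref{eq:pair} over $\rho'$ and using \eqref{eq:p}, we find that each orbit $\mathcal O$ satisfies
\[
\frac1{(2n)^mm!}\Big\|\sum_{\rho\in\mathcal O}T_\rho\Big\|^2\le\pi_{k_0}^2\,\Gamma^p\,\varepsilon^{2p/3}.
\]
An orbit is determined by the endpoints and lengths of $p$ paths. So at most $\Gamma^p$ orbits, over all $m\le D$, have a given $p$. By \eqref{eq:SW} and the triangle inequality,
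\[
\Corr_D\le C_0\pi_{k_0}+\pi_{k_0}\sum_{p\ge1}(\Gamma\varepsilon^{1/3})^p\le(C_0+1)\pi_{k_0}.\qedhere
\]
\end{proof}

\subsection{An Approximate Fixed Point}

\begin{lemma}\label{lem:fixed}
Let $w_\Sc=1$ and $\lambda>\Lambda(\Sc)$, and let $\eta>0$ be small. There are $t\le C/\eta$, vectors $\mu_a\in\R^t$, and functions $f_1,\dots,f_t$ on $\R^t$ with the following properties, where $P_a$, $P$, $L_a$ are as in Section~\ref{sec:main} and $c_a(j)=\E_{P_a}f_j$.
\begin{enumerate}[(i)]
\item The $f_j$ are orthonormal in $L^2(P)$, $|f_j|\le C/\eta$, and $f_j$ depends only on the first $j-1$ coordinates.
\item $\mu_a=\theta_ac_a/\sqrt\lambda$.
\item $\E_P\big(L_a-\sum_jc_a(j)f_j\big)^2\le C\eta$ and $\theta_a^2\E_PL_a^2\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We add coordinates in rounds $h=0,1,\dots$, starting with none. Let $L^h$ be the vector of likelihood ratios of the coordinates present before round $h$, and let $\hat K_h$ be the Gram matrix of their means. Thus $L^0=\one$ and $\hat K_0=0$. Put $L^{-1}=0$ and $\Delta^h=L^h-L^{h-1}$.

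If $\E_P\|\Delta^h\|^2\le\eta$, stop. Otherwise take an orthonormal eigenbasis of $\E_P\Delta^h(\Delta^h)^\top$. For each eigenvector $v$ with eigenvalue $\nu\ge\eta^2$, add the function $f_j=\langle v,\Delta^h\rangle/\sqrt\nu$ and a new coordinate with means given by (ii).

The sequence $L^h$ is a bounded martingale under $P$. Its increments are orthogonal, so we stop within $C/\eta$ rounds and (i) holds. Since $c_a(j)=\E_PL_af_j$, the sum in (iii) is the projection of $L_a$ onto the span of the $f_j$. Each completed round leaves a squared error of at most $\eta^2$, and the last increment leaves at most $\eta$. These errors are orthogonal, which gives the first part of (iii).

The matrix $\hat K_{h+1}$ is the Gram matrix of the projections of the functions $\theta_aL_a^h/\sqrt\lambda$ onto the span of the $f_j$ chosen so far. So $\hat K_{h+1}\preceq\Phi_\Sc(\hat K_h)/\lambda$, and monotonicity gives $\hat K_h\preceq K_h$. At the stopping round, $\theta_a^2\E_PL_a^2\le\lambda K_{h+1}(a,a)\le\lambda$, because $\lambda>\Lambda(\Sc)$.
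\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Condition on $\sigma_2=k_0$, where $k_0$ is a community with type in $\Sc$, and take the target $\one\{\sigma_1=k_0\}$. By (F1), we may ignore values of the side information that have total probability $n^{-\omega(1)}$.

\emph{Step 1: Gaussian noise.} Condition on the side information in the theorem. We may assume that vertex $1$ has type in $\Sc$, since otherwise the target is zero. W.o.p.\ there are $n'=(1+o(1))w_\Sc n$ vertices other than $2$ with types in $\Sc$. Their labels are independent with law $\pi'_k=\pi_k/w_\Sc$.

Fix $\varrho>1$ with $\varrho^2\Lambda(\Sc)<1$, and put $\theta'_a=\varrho\theta_a/\sqrt{w_\Sc}$. Given the labels, the variables
\[
\varrho\sqrt{w_\Sc n/n'}\;(A_{ij}-q)/\sqrt{q(1-q)}
\]
are independent. Their mean is $\theta'_k/(\pi'_k\sqrt{n'})$ inside $V_k$ and zero elsewhere. Their variance is at least one for large $n$, because $p_k-q=o(1)$ and $q\le1-\delta$. We may take $f$ to be multilinear. The mean of a multilinear polynomial in independent variables depends only on their means, and its second moment is a nondecreasing function of their variances. So replacing these variables by Gaussians with the same means and variance one cannot decrease $\Corr_D$.

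Drop the primes, and give the vertex with known label the index $0$. We now have $w_\Sc=1$, $\Lambda(\Sc)<1$ and $\pi_{\min}\ge cn^{-1/2+\delta}$. It suffices to show that $\Corr_D\le C\pi_{k_0}$ for the observations
\[
Y=SS^\top/\sqrt n+Z,\qquad y=Ss_0/\sqrt n+z_0,
\]
where $Z$ is GOE, $z_0\sim N(0,I)$, and $s_0=\sqrt{\theta_{k_0}/\pi_{k_0}}\,e_{k_0}$.

\emph{Step 2: side information built from the noise.} This step adapts the Gaussian conditioning technique of \cite{Bol,BM}. Fix $\lambda\in(\Lambda(\Sc),1)$, and apply Lemma~\ref{lem:fixed} with $\eta=n^{-1/30}$. Let $g_1,\dots,g_t$ be independent $N(0,I_n)$ vectors. Let $\mathsf X$ be the $n\times t$ matrix with entries $\mu_{a(\sigma_i)}(j)+g_j(i)$. Its rows $x_i$ are independent with law $P$. Given $\mathsf X$, the labels are independent, and $\mathbb P(\sigma_i=k\mid\mathsf X)=\pi_kL_{a(k)}(x_i)$.

Put $F_{ij}=f_j(x_i)$. Let $U=(u_1,\dots,u_t)$ be obtained from the columns of $F$ by Gram--Schmidt, using a fixed rule to continue if a column is dependent. Then $u_j$ depends only on the first $j-1$ columns of $\mathsf X$. Let $Q_j$ be the projection orthogonal to $u_1,\dots,u_j$, and let $Q=Q_t$. With independent $\nu_j\sim N(0,2)$ and an independent GOE matrix $Z'$, define
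\[
Z_1=\sum_{j=1}^t\big(Q_jg_ju_j^\top+u_jg_j^\top Q_j+\nu_ju_ju_j^\top\big)+QZ'Q .
\]
Given $\sigma,g_1,\dots,g_{j-1}$, the terms with index at least $j$, together with $QZ'Q$, form a GOE matrix on the range of $Q_{j-1}$. This follows by downward induction on $j$, since $u_j$ and $Q_j$ are fixed under this conditioning. In particular, $Z_1$ is GOE and independent of $\sigma$. We may therefore take $Z=\sqrt\lambda Z_1+\sqrt{1-\lambda}Z_2$, with $Z_2$ an independent GOE matrix. Reveal $\mathsf X$ and the $\nu_j$, and apply (F1).

\emph{Step 3: centering.} Let $B$ have rows $b_j$, where $b_j(k)=\sqrt{\theta_k\pi_k}\,c_{a(k)}(j)$. By Lemma~\ref{lem:fixed}(ii), $\sqrt\lambda g_j=\sqrt\lambda\,\mathsf Xe_j-Sb_j$. Put $\hat S=\sqrt nUB$ and $\Xi=S-\hat S$. Substitute for $g_j$ in $Z_1$, and write $Q_j=I-\sum_{l\le j}u_lu_l^\top$. The terms $-Sb_ju_j^\top$ and their transposes sum to $-(S\hat S^\top+\hat SS^\top)/\sqrt n$, which completes a square. We obtain
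\begin{equation}\label{eq:centered}
Y=Y_0+\Xi\Xi^\top/\sqrt n+\mathcal L(U^\top\Xi B^\top)+N,\qquad y=y_0+\Xi s_0/\sqrt n+z_0 .
\end{equation}
Here $Y_0$ and $y_0$ are functions of the revealed variables, and
\[
\mathcal L(E)=\sum_{l\le j}E_{lj}(u_lu_j^\top+u_ju_l^\top),\qquad N=\sqrt\lambda\,QZ'Q+\sqrt{1-\lambda}\,Z_2 .
\]
Given the revealed variables, $N$ is independent of $\sigma$. In an orthonormal basis extending $U$, it has independent entries up to symmetry. Their variances are those of a GOE matrix on the block corresponding to $Q$, and $1-\lambda$ times those elsewhere.

Next we remove the term $\mathcal L$ and the unequal variances. Let $R=\eta^{-1/3}$ and $H=Q+RUU^\top$, and put
\[
\tilde\Xi=\begin{pmatrix}H\Xi\\ \sqrt{n/R}\,B\\ s_0^\top\end{pmatrix},\qquad\tilde Y=\tilde\Xi\tilde\Xi^\top/\sqrt n+\text{GOE}.
\]
Given the labels, the matrix $H^{-1}\tilde Y_{11}H^{-1}+\mathcal L(R^{-1/2}U^\top\tilde Y_{12})$ has mean $\Xi\Xi^\top/\sqrt n+\mathcal L(U^\top\Xi B^\top)$. In the same basis its noise has independent entries, with GOE variances on the $Q$ block and at most $R^{-2}+2/R\le1-\lambda$ times those elsewhere. The vector $H^{-1}\tilde Y_{13}$ has mean $\Xi s_0/\sqrt n$ and independent noise with covariance $H^{-2}\preceq I$. So \eqref{eq:centered} can be generated from $\tilde Y$ by an affine map and additional independent noise. By (F2), it suffices to bound $\Corr_D$ for $\tilde Y$.

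\emph{Step 4: the hypotheses of Lemma~\ref{lem:centered}.} We have $\tilde\Xi=M+\tilde H(S-\E[S\mid\mathsf X])$, where $M=\E[\tilde\Xi\mid\mathsf X]$ and $\tilde H$ is $H$ with zero rows appended. Let $\mathbf L_a=(L_a(x_i))_{i\le n}$. By Lemma~\ref{lem:fixed} and Hoeffding's inequality, w.o.p.
\[
\frac{\theta_a^2\|\mathbf L_a\|^2}n\le\frac{1+\lambda}2,\qquad\|\mathbf L_a-Fc_a\|^2\le Cn\eta,\qquad\|F^\top F/n-I\|_F=\Ot(\eta^{-3}n^{-1/2})\le\eta .
\]
The first inequality is the first hypothesis, with $(1+\lambda)/2$ in place of $\lambda$.

Write $F/\sqrt n=UT$ with $T$ upper triangular, so that $T^\top T=I+E$ with $\|E\|_F\le\eta$. Then $\|T-I\|_F\le C\eta$. To see this, let $T_s$ be the Cholesky factor of $I+sE$; the triangular matrix $\dot T_sT_s^{-1}$ plus its transpose equals $T_s^{-\top}ET_s^{-1}$, so $\|\dot T_s\|_F\le C\eta$. By Bessel's inequality $\|c_a\|\le C$, and hence $\|\mathbf L_a-\sqrt nUc_a\|^2\le Cn\eta$. The rows of $U=FT^{-1}/\sqrt n$ have squared norm at most $C\eta^{-3}/n$, so
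\[
|(\tilde H^\top\tilde H-I)_{ij}|\le CR^2\eta^{-3}/n\le n^{-3/4}.
\]
Finally, for a label $k$ of type $a$,
\[
\|Me_k\|^2\le R^2\theta_k\pi_k\|\mathbf L_a-\sqrt nUc_a\|^2+\frac nR\theta_k\pi_k\|c_a\|^2+\frac{\theta_k}{\pi_k}\le Cn\pi_k\big(\eta^{1/3}+n^{-2\delta}\big).
\]
Thus Lemma~\ref{lem:centered} applies with $\varepsilon^2=C(\eta^{1/3}+n^{-2\delta})$ and $D=\lfloor n^c\rfloor$ for a small $c>0$. This proves \eqref{eq:hard}.

For the last assertion of the theorem, return to the original parameters. By \eqref{eq:hard}, $\E[(f-\chi)^2\mid\sigma_2=k]\ge\pi_k-C^2\pi_k^2$ for each community $k$ with type in $\Sc$. Multiply by $\pi_k$, sum over $k$, and use $\pi_k\le n^{-\delta}$. \qed

\section{Proof of Proposition~\ref{prop:compare} and Computations for the Examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Normalize so that $w_\Sc=1$. Since $K_1(a,b)=\theta_a\theta_b/\lambda$, we have $\Lambda(\Sc)\ge\theta_\Sc^2$. If $|\Sc|=1$, then $\Phi_\Sc$ is constant and equality holds. If $|\Sc|>1$, the means $\theta_a/\sqrt\lambda$ corresponding to $K_1$ are distinct, so $\E_PL_a^2>1$ for all $a$. For the largest type this gives $K_2(a,a)>1$ at $\lambda=\theta_\Sc^2$, and by continuity also for slightly larger $\lambda$.

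Now let $\lambda\ge e\theta_\Sc^2$. We show inductively that the vectors representing $K_t$ satisfy $\|\mu_a\|\le1$ and $\|\mu_a-\mu_b\|\le1$. The next matrix is represented by the vectors $\theta_aL_a/\sqrt\lambda\in L^2(P)$. By convexity,
\[
\E_PL_a^2\le\sum_bw_b\int\varphi_a^2/\varphi_b=\sum_bw_be^{\|\mu_a-\mu_b\|^2}\le e,
\]
so these vectors have norm at most one. Let $\varphi$ be the standard Gaussian density, and put
\[
\psi(v)=\log\int\frac{e^{\langle v,x\rangle}\varphi(x)}{\sum_cw_ce^{\langle\mu_c,x\rangle-\|\mu_c\|^2/2}}\,dx .
\]
The negative logarithm of the integrand has Hessian at least $I$ in $x$. By the Brascamp--Lieb variance inequality, a probability density with this property has covariance at most $I$. Hence $\nabla^2\psi\preceq I$. The cosine of the angle between $L_a$ and $L_b$ is therefore
\[
\exp\big(\psi(\mu_a+\mu_b)-\tfrac12\psi(2\mu_a)-\tfrac12\psi(2\mu_b)\big)\ge e^{-\|\mu_a-\mu_b\|^2/2}>\tfrac12 .
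\]
Two vectors in the unit ball at an angle of at most $\pi/3$ are at distance at most one. This completes the induction, and $\Lambda(\Sc)\le e\theta_\Sc^2$.

For isolated nodes and one positive type of weight $w$, the matrix $K_t$ has at most one nonzero entry $x$. As $w\to0$, the recursion converges locally uniformly to $x\mapsto(\theta^2/\lambda)e^x$, by dominated convergence. The iterates of this map diverge when $\lambda<e\theta^2$. So for such $\lambda$ and small $w$, some iterate exceeds one, and $\Lambda(\Sc)\to e\theta^2$.
\end{proof}

For two types of weight $1/2$ whose means are at squared distance $x$, Cauchy--Schwarz against the linear statistic along $\mu_a-\mu_b$ gives
\begin{equation}\label{eq:lin}
\E_PL_a^2\ge1+\frac{x/4}{1+x/4}=1+\frac x{4+x}.
\end{equation}

\paragraph{Example~\ref{ex:1}:} There is one type, so $\Lambda^\star=\theta^2$.

\paragraph{Example~\ref{ex:2}:} We have $\Lambda^\star=\min(\theta^2/w,\Lambda(\Tc))$, and the claims about $1/e$ follow from Proposition~\ref{prop:compare}. Let $w=1/2$ and $\theta^2/\lambda>5/6$. The concave function $(\theta^2/\lambda)(1+x/(4+x))$ exceeds $x$ at $0$ and at $1$, hence by a fixed amount on $[0,1]$. By \eqref{eq:lin}, the iterates pass one. So $\Lambda^\star\ge6\theta^2/5$.

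\paragraph{Example~\ref{ex:3}:} Before the change, $\Lambda^\star=0.99$. After it, the two single types have $\Lambda=1.98$ and $\Lambda=1.02$. For the pair at $\lambda=1$, the means corresponding to $K_1$ are at squared distance $(\sqrt{0.99}-\sqrt{0.51})^2>0.078$. By \eqref{eq:lin}, the stronger type has $K_2(a,a)>0.99\cdot1.019>1$. By continuity in $\lambda$, we get $\Lambda^\star>1$.

\paragraph{Exhaustive search:} The condition of \cite[Theorem 3]{JHDF} is implied by $\rho_{\min}\ge C(1+q/(p_{\min}-q))\log n$. Under (H1) and (H2), $\rho_{\min}\ge cn^{2\delta}$ and $q/(p_{\min}-q)=O(n^{-\delta}\rho_{\min})$, so the condition holds for every profile.

\end{document}
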